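# POLYNOMIAL-TIME RECOVERY WITHOUT RANDOM PHASES IN PAIRS OF BASES WITH ONE RANDOM SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a superposition of $m_1$ atoms from one orthonormal basis of $\mathbb C^d$ and $m_2$ atoms from another, with coherence $\mu$. Only the second support is random. The first support, all phases and all magnitudes may be chosen after seeing it. We give a polynomial-time decoder that, with high probability, recovers both components stably and to any prescribed accuracy, provided that $m_2\lesssim d$, $m_1\lesssim 1/(\mu^2\log d)$ and $m_1m_2\lesssim d/(\mu\sqrt{\log d})$. For maximally incoherent bases, both sparsities can be $d^{3/4}$ up to a logarithm. For spikes and sines of dyadic length, no weighting of basis pursuit gets beyond order $d^{2/3}$. As evidence that our exponent is optimal for general pairs, we prove a low-degree lower bound when $m_1m_2\ge d^{3/2+\varepsilon}$, for a random pair with coherence $O(\sqrt{\log d/d})$.

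***Index Terms*—** uncertainty principle, sparsity, deterministic phases, sum of squares, incoherent bases

## 1. INTRODUCTION

Let $\Phi_1,\Phi_2$ be orthonormal bases of $\mathbb C^d$ with coherence $\mu$. We observe $y=\Phi_1v_1+\Phi_2v_2+n$, where $v_1$ and $v_2$ have at most $m_1$ and $m_2$ nonzero entries and $n$ is noise. One may regard $v_1$ as a message and $v_2$ as gross errors. When $n=0$, the usual decoder is

$$\min\ \|\tilde v_1\|_1+\lambda\|\tilde v_2\|_1\quad\text{subject to}\quad y=\Phi_1\tilde v_1+\Phi_2\tilde v_2. \tag{P1}$$

The choice $\lambda=1$ is basis pursuit.

**Background:** Guarantees that use no randomness require $m_1m_2\lesssim\mu^{-2}$ [2, 3]. Random supports and phases raise both sparsities to nearly $\mu^{-2}$ [4], and one of the two supports may be arbitrary [5, 6]. Li, Oymak and Hassibi [1] then removed the random phases from the random support. Their result still needs random phases on the arbitrary support, that is, in the message itself. We ask what can be recovered when only the error locations are random.

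**Contributions:** Theorem 6.1 gives a decoder for this model that works for every pair of bases. When $\mu=O(d^{-1/2})$, it allows

$$m_1m_2\lesssim d^{3/2}/\sqrt{\log d},\qquad m_1\lesssim d/\log d,\qquad m_2\lesssim d .$$

One random support serves all messages and all error values at once. The recovery error is bounded by an absolute constant times $\|n\|$, however large $v_2$ is.

A new decoder is necessary. Proposition 6.2 shows that, for spikes and sines with $m_1$ dividing $d$, (P1) can fail for every $\lambda$ once $m_1^2m_2>d^2$. So can a weighted search for the sparsest representation.

Theorem 6.3 gives evidence that the exponent $3/2$ cannot be raised for general pairs. For $m_1m_2\ge d^{3/2+\varepsilon}$, recovery would solve a testing problem on which all polynomials of degree $d^{\varepsilon/7}$ fail. This is a low-degree lower bound, not an unconditional bound on running time.

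The proof of Theorem 6.1 has two parts. First, a random support satisfies an uncertainty principle that a degree-four semidefinite relaxation can verify. Second, the decoder searches for error locations only among those that pass this verification, which is a convex problem.

## 2. BACKGROUND AND NOTATION

Put $U=\Phi_2^*\Phi_1$. This matrix is unitary, and $\mu=\max_{a,i}|U_{ai}|\ge d^{-1/2}$. After multiplying by $\Phi_2^*$, we may assume

$$y=Uv_1+v_2+n. \tag{1}$$

Throughout, $d\ge3$, $[d]=\{1,\dots,d\}$, and $c,C$ denote positive absolute constants. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. For $T\subseteq[d]$, $P_T$ is the coordinate projection and $1_T$ is the indicator vector. The entrywise product is $\circ$. We set $D_a=\mathrm{diag}(U_{a1},\dots,U_{ad})$.

For a family of matrices $X_a$, $\mathrm{row}(X)$ places them side by side and $\mathrm{col}(X)$ stacks them. Thus $\|\mathrm{row}(X)\|^2=\|\sum X_aX_a^*\|$ and $\|\mathrm{col}(X)\|^2=\|\sum X_a^*X_a\|$.

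If $I$ contains each index independently with probability $1/2$, then every array satisfies the decoupling identity

$$\sum_{a\ne b}X_{ab}=4\,\mathbb E_I\sum_{a\in I,\ b\notin I}X_{ab}. \tag{2}$$

## 3. PREVIOUS WORK

Our starting point is Theorem 6.2 of [1].

**Theorem 3.1** (Li, Oymak and Hassibi). *Let $d\ge80$, $m_1,m_2\ge2$ and $s\ge1$. Give $v_1$ a fixed support and independent uniform phases. Give $v_2$ a uniformly random support and phases read from a fixed pattern. If $\mu^2(m_1+m_2)s\log d\le c$, then (P1) with $\lambda=1$ recovers $(v_1,v_2)$ with probability at least $1-d^{-s}$.*

Theorem 6.1 removes both phase assumptions, using a different decoder. For $\mu\ge d^{-1/3}$ it covers the whole range of Theorem 3.1, up to the constant. For smaller $\mu$ it imposes a restriction on $m_1m_2$, which Theorem 6.3 indicates is inherent in efficient decoding.

The corrupted Fourier sensing results of [7, 8] also randomize the signs or the support of the message. Recent linear-sparsity results [9, 10] randomize the entire support. Su [11] studies Fourier matrices of prime order. The closest model is that of Chen and De [12], who recover arbitrary Fourier-sparse functions under a constant rate of randomly located outliers. They use about $m_1^2$ samples, which corresponds to the endpoint $m_1\approx\sqrt d$, $m_2\approx d$ of our range. We know of no earlier efficient guarantee for general pairs in this model beyond $m_1^2m_2\approx d^2$.

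The exponent $3/2$ also governs the problem of finding a sparse vector planted in a *given Gaussian* subspace [13, 14]. Here the bases are deterministic and the relevant subspace is unknown. We also need a certificate that excludes all sparse vectors. For Gaussian subspaces, certificates based on the $2\to4$ norm appear in [15].

Several of our tools are borrowed. Turning sum-of-squares certificates into robust estimators is a known principle [16]. The iteration combines hard thresholding [17] with trimming of residuals [18]. The iterated use of a matrix inequality in Lemma 4.2 follows the approach to matrix chaos in [19]. The low-degree framework is surveyed in [20].

## 4. CONCENTRATION INEQUALITIES

The first lemma follows by integrating the rectangular matrix Bernstein inequality [21, Theorem 1.6].

**Lemma 4.1.** *Let $\xi_a$ be independent and centered, with $|\xi_a|\le1$ and $\mathbb E\xi_a^2\le p$. Let $X_a$ be fixed matrices of a common size, with at most $d^3$ rows and columns. For $q\ge\log d$,*

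$$\Big\|\sum_a\xi_aX_a\Big\|_{L^q}\le C\sqrt{pq}\,\big(\|\mathrm{row}(X)\|+\|\mathrm{col}(X)\|\big)+Cq\max_a\|X_a\|.$$

For $q\ge\log d$, a maximum of $d$ random variables has $L^q$ norm at most $e$ times the largest of their $L^q$ norms. We use this without further comment.

Given $T,I\subseteq[d]$ and $p\in[0,1]$, define

$$\xi_a=1_{\{a\in T\}}-p,\qquad G=U^*P_{T\setminus I}U,\qquad B_{ab}=D_aGD_b^*,$$

$$K_{ab}=B_{ab}\otimes B_{ba},\qquad M_I=\sum_{a,b\in I}\xi_a\xi_bK_{ab}. \tag{3}$$

**Lemma 4.2.** *Fix $I$, and let $T$ contain each index independently with probability $p$. For $q\ge\log d$,*

$$\|M_I\|_{L^q}\le C\,(p^2q\mu^2+q^2\mu^4).$$

*Proof.* Condition on $T\setminus I$. This fixes the orthogonal projection $G$ and leaves $(\xi_a)_{a\in I}$ independent. Let $\gamma=\max_iG_{ii}=\max_{i,j}|G_{ij}|$. We first bound the block matrices formed from the $K_{ab}$:

- (i) A single block has norm at most $\mu^4$.
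- (ii) If one index is fixed and the other runs horizontally or vertically, the norm is at most $\mu^3\sqrt\gamma$.
- (iii) If both indices run, each horizontally or vertically, the norm is at most $\mu^2\gamma$.

Restricting the ranges of the indices cannot increase these norms, so we let them run over $[d]$.

Claim (i) follows from $\|D_a\|\le\mu$. Unitarity of $U$ gives $\sum_aD_aGD_a^*=\mathrm{diag}(G)$. Moreover,

$$K_{ab}K_{ab}^*\preceq\mu^4\,(D_aGD_a^*)\otimes(D_bGD_b^*),\qquad K_{ab}^*=K_{ba}.$$

Summing over one index proves (ii). Summing over both proves (iii) when the two indices run in the same direction.

Now let $a$ run vertically and $b$ horizontally. The entry in row $(a,i,i')$ and column $(b,j,j')$ is

$$U_{ai}\cdot G_{ij}\cdot\big(\overline{U_{aj'}}\,G_{i'j'}\,U_{bi'}\big)\cdot\overline{U_{bj}}.$$

The outer factors are diagonal scalings, each of norm at most $\mu$. What remains is $G\otimes N$, where $N_{(a,i'),(b,j')}$ is the expression in parentheses. The operator $N$ applies $U^{\mathsf T}$ to the index $b$, multiplies coordinate $(i',j')$ by $G_{i'j'}$, and applies $\overline U$ to the index $j'$. Hence $\|N\|=\gamma$, and the block matrix has norm at most $\mu^2\gamma$. The opposite arrangement is unitarily equivalent, because exchanging the tensor factors turns $K_{ab}$ into $K_{ba}$. This proves (iii).

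By (2), the terms of $M_I$ with $a\ne b$ form four times an average of sums over $a\in I_1$, $b\in I_2$, with $I_1,I_2$ disjoint. For one such sum, apply Lemma 4.1 in $a$, with $X_a=\sum_b\xi_bK_{ab}$. Then apply it in $b$ to $\mathrm{row}(X)$, to $\mathrm{col}(X)$ and to each $X_a$. By (i)–(iii), the conditional $L^q$ norm is at most

$$C\big(pq\mu^2\gamma+q\sqrt{pq}\,\mu^3\sqrt\gamma+q^2\mu^4\big)\le C'\big(pq\mu^2\gamma+q^2\mu^4\big). \tag{4}$$

The last step holds because the middle term is the geometric mean of the other two.

For the terms with $a=b$, write $\xi_a^2=p(1-p)+(1-2p)\xi_a$. We have $0\preceq K_{aa}\preceq\mu^2\,\mathrm{Id}\otimes B_{aa}$. Therefore $\|\sum K_{aa}\|\le\mu^2\gamma$ and $\|\sum K_{aa}^2\|\le\mu^6\gamma$. By Lemma 4.1, these terms also obey (4).

Finally, $G_{ii}\le p+\sum_{a\in[d]}\xi_a|U_{ai}|^2$, and $\sum_a|U_{ai}|^4\le\mu^2$. The scalar case of Lemma 4.1 gives $\|\gamma\|_{L^q}\le C(p+q\mu^2)$. Substituting this into (4) finishes the proof. □

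## 5. SUM-OF-SQUARES CERTIFICATES

Put $k=2m_1$ and assume $k\le d$. The $k$-sparse unit vectors are described by

$$V=\Big\{(w,h)\in\{0,1\}^d\times\mathbb C^d:\ \sum_iw_i=k,\ \|h\|=1,\ w_ih_i=h_i\text{ for all }i\Big\}.$$

**Definition 5.1.** *A* pseudo-expectation *is a linear functional $L$ on the complex polynomials of degree at most four in $(w,\mathrm{Re}\,h,\mathrm{Im}\,h)$ such that $L(1)=1$, $L(|f|^2)\ge0$ whenever $\deg f\le2$, and $L(f)=0$ whenever $f$ vanishes on $V$. For $z\in[0,1]^d$, set*

$$\omega(z)=\max_L\sum_az_a\,L\big(|(Uh)_a|^2\big),\qquad \mathcal Z=\{z\in[0,1]^d:\omega(z)\le1/100\}.$$

The function $\omega$ is convex and nondecreasing in each coordinate. Evaluation at a point of $V$ is a pseudo-expectation. Hence every $z\in\mathcal Z$ satisfies the uncertainty principle

$$\sum_az_a|(Uh)_a|^2\le\|h\|^2/100\qquad\text{for all $k$-sparse }h. \tag{5}$$

**The decoder.** Given $U$, $y$, $m_1$ and a tolerance $\tau>0$, start from $v^{(0)}=0$ and repeat two steps.

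1. Put $r=y-Uv^{(t)}$. Find $z\in\mathcal Z$ that minimizes $\sum_a(1-z_a)|r_a|^2$ to within $\tau^2$.
2. Form $v^{(t)}+U^*\big((1-z)\circ r\big)$, and keep its $m_1$ largest entries in modulus to obtain $v^{(t+1)}$.

Each iteration takes polynomial time. Indeed, the pseudo-expectations are described by one linear matrix inequality in $O(d^4)$ moments. These moments are bounded, since for each monomial $f$ of degree at most two, $1-f^2$ agrees on $V$ with a sum of squares of quadratics.

Let $L_0$ be the expectation for uniform $w$ and for $h$ uniform on the corresponding sphere. Its moments are rationals of polynomial length. The quartics vanishing on $V$ form the kernel of its degree-eight moment matrix, so they can be computed. Also, $L_0$ is strictly feasible modulo the polynomials vanishing on $V$. Finally, $[0,1/100]^d\subseteq\mathcal Z\subseteq[0,1]^d$. The ellipsoid method [22] therefore evaluates $\omega$, separates over $\mathcal Z$, and performs Step 1 in time polynomial in $d$, the input length and $\log(1/\tau)$.

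**Lemma 5.2.** *Suppose that $1_T\in\mathcal Z$. For every $m_1$-sparse $v_1$, every $v_2$ supported in $T$ and every $n$,*

$$\|v^{(t)}-v_1\|\le2^{-t}\|v_1\|+14\|n\|+4\tau. \tag{6}$$

*Proof.* Let $h=v_1-v^{(t)}$, which is $k$-sparse. Put $f=Uh+n$, so that $r=f+v_2$, and put $E=\|h\|/10+\|n\|$. By (5),

$$\sum_az_a|f_a|^2\le E^2,\qquad\|P_Tf\|\le E.$$

The vector $1_T$ is feasible in Step 1, and $r=f$ outside $T$. Comparing the objective values of $z$ and $1_T$ gives

$$\sum_{a\in T}(1-z_a)|r_a|^2\le\sum_{a\notin T}z_a|f_a|^2+\tau^2\le E^2+\tau^2.$$

Now write

$$(1-z)\circ r-f=P_T\big((1-z)\circ r\big)-P_{T^c}(z\circ f)-P_Tf.$$

The first two terms have disjoint supports, and their squared norms add up to at most $2E^2+\tau^2$. Thus

$$\|(1-z)\circ r-Uh\|\le(1+\sqrt2)E+\tau+\|n\|\le\tfrac14\|h\|+\tfrac72\|n\|+\tau.$$

The left side is the distance from $v_1$ to the vector formed in Step 2. Taking a best $m_1$-term approximation at most doubles this distance. So $\|v^{(t+1)}-v_1\|\le\frac12\|h\|+7\|n\|+2\tau$, and (6) follows by induction. □

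The next lemma bounds $\omega(1_T)$ by the spectral norms studied in Section 4.

**Lemma 5.3.** *For every $T\subseteq[d]$ and $p\in[0,1]$, with $I$ as in (2) and $M_I$ as in (3),*

$$\omega(1_T)^2\le k\mu^2+4\sqrt p+4\,\mathbb E_I\big(k^2\|M_I\|\big)^{1/4}.$$

*Proof.* Fix $L$. For vectors $f,f'$ of polynomials of degree at most two, positivity gives the Cauchy–Schwarz inequality $|L\langle f,f'\rangle|^2\le L\|f\|^2\,L\|f'\|^2$.

Put $A=U\,\mathrm{diag}(w)\,U^*$, $g=Uh$ and $g_R=P_Rg$. On $V$, the matrix $A$ is an orthogonal projection, $Ag=g$ and $\|g\|=1$. In particular, $\|g_R\|^2-\|Ag_R\|^2=\|g_R-Ag_R\|^2$ on $V$. Also, $\|g\|^4-\|g_R\|^4$ is a sum of terms $|g_ag_b|^2$. Hence, for every $R$,

$$L\|Ag_R\|^2=L\langle g_R,Ag_R\rangle\le L\|g_R\|^2\le1,\qquad L\|g_R\|^4\le1. \tag{7}$$

Since $\|g_T\|^2=\langle g,Ag_T\rangle$ on $V$, Cauchy–Schwarz gives

$$\big(L\|g_T\|^2\big)^2\le L\langle g_T,Ag_T\rangle.$$

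We split the right side into diagonal and off-diagonal terms. Because $L(w_i|g_a|^2)=L|w_ig_a|^2\ge0$, the diagonal terms contribute

$$\sum_{a\in T}\sum_i|U_{ai}|^2L(w_i|g_a|^2)\le\mu^2L\big(k\|g_T\|^2\big)\le k\mu^2.$$

By (2), the off-diagonal terms contribute $4\,\mathbb E_IL\langle g_{T\cap I},Ag_{T\setminus I}\rangle$.

Fix $I$, and write $R=T\setminus I$ and $\Xi=P_{T\cap I}-pP_I$. By Cauchy–Schwarz and (7),

$$|L\langle g_{T\cap I},Ag_R\rangle|^2\le L\|P_{T\cap I}Ag_R\|^2\le p+L\langle g_R,A\Xi Ag_R\rangle. \tag{8}$$

The last term pairs the quadratics $\overline{g_a}g_b$ with the quadratics $(A\Xi A)_{ab}$, over $a,b\in R$. A further use of Cauchy–Schwarz and (7) bounds its square by $L\|P_RA\Xi AP_R\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Since $(AP_RA)_{ab}=w^{\mathsf T}B_{ab}w$, cyclicity of the trace gives

$$\|P_RA\Xi AP_R\|_F^2=\sum_{a,b\in I}\xi_a\xi_b(AP_RA)_{ab}(AP_RA)_{ba}=(w\otimes w)^{\mathsf T}M_I\,(w\otimes w).$$

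The matrix $L\big((w\otimes w)(w\otimes w)^{\mathsf T}\big)$ is positive semidefinite with trace $k^2$. So the right side of (8) is at most $p+k\|M_I\|^{1/2}$. Take square roots, average over $I$, and maximize over $L$. □

## 6. MAIN RESULTS

We first prove the recovery guarantee and then two results on its limits.

**Theorem 6.1.** *Let $\Phi_1,\Phi_2$ be any orthonormal bases of $\mathbb C^d$ with coherence $\mu$. Let $m_1,m_2\ge1$ and $s\ge1$, and let $T$ be a uniformly random $m_2$-subset of $[d]$. Assume that*

$$\frac{m_2}{d}+\mu^2m_1\,s\log d+\frac{\mu\,m_1m_2\sqrt{s\log d}}{d}\le c, \tag{9}$$

*where $c>0$ is an absolute constant. Then, with probability at least $1-d^{-s}$, we have $1_T\in\mathcal Z$. On this event the decoder satisfies*

$$\|v^{(t)}-v_1\|\le2^{-t}\|v_1\|+14\|n\|+4\tau$$

*simultaneously for all $m_1$-sparse $v_1$, all $v_2$ supported in $T$, and all $n$.*

*Proof.* Since $\mu^2\ge1/d$, condition (9) ensures $k\le d$. Put $p=m_2/d$ and $q=s\log d$. First let $T$ contain each index independently with probability $p$. Lemmas 5.3 and 4.2, with the inequalities of Minkowski and Jensen, give

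$$\|\omega(1_T)^2\|_{L^q}\le k\mu^2+4\sqrt p+C\big(k\mu p\sqrt q+k\mu^2q\big)^{1/2}.$$

If $c$ is small enough, the right side is at most $10^{-4}e^{-2}$. Markov's inequality then yields

$$\mathbb P\{1_T\notin\mathcal Z\}\le e^{-2q}=d^{-2s}.$$

The event $1_T\notin\mathcal Z$ is increasing in $T$. Also $\mathbb P\{|T|\ge m_2\}\ge1/2$, since an integer mean of a binomial variable is a median. The failure probability for a uniform $m_2$-subset is therefore at most $2d^{-2s}\le d^{-s}$. Lemma 5.2 completes the proof. □

On the event of the theorem, (5) gives $\|v_1\|\le2(\|y\|+\|n\|)$. Thus $O(\log(2+\|y\|/\tau))$ iterations reduce the error to $O(\|n\|+\tau)$. The residual $y-Uv^{(t)}$ estimates $v_2$ to the same order. Compressible messages are covered by moving their tails into $n$.

The next example shows that weighted sparsity penalties cannot cover the range (9). Here $\|v\|_0^0$ denotes the number of nonzero entries.

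**Proposition 6.2.** *Let $U$ be the DFT matrix, let $m_1$ divide $d$, and suppose that $m_1^2m_2>d^2$. Let $v_1$ be the indicator of the multiples of $d/m_1$. Let $v_2$ be any vector with exactly $m_2$ nonzero entries, all of modulus one. Then for every $\lambda>0$ and $\nu\in[0,1]$, the pair $(v_1,v_2)$ fails to minimize $\|\tilde v_1\|_\nu^\nu+\lambda\|\tilde v_2\|_\nu^\nu$ among the representations of $Uv_1+v_2$.*

*Proof.* The true pair costs $m_1+\lambda m_2$, and $\|\cdot\|_\nu^\nu$ is subadditive. The vector $Uv_1$ has $d/m_1$ nonzero entries, each of modulus $m_1/\sqrt d$. So $(0,\,v_2+Uv_1)$ is cheaper whenever $\lambda<(m_1^2/d)^{1-\nu/2}$.

By Hölder's inequality, $\|U^*v_2\|_\nu^\nu\le d^{1-\nu/2}m_2^{\nu/2}$. So $(v_1+U^*v_2,\,0)$ is cheaper whenever $\lambda>(d/m_2)^{1-\nu/2}$. The two ranges cover every $\lambda$, because $m_1^2/d>d/m_2$. □

The third term in (9) is not needed if running time is ignored. Define $\mathcal Z$ by (5) itself, so that Lemma 5.2 still applies. The restricted isometry theorem for random rows [23] then gives $1_T\in\mathcal Z$ with high probability when $m_2\le cd$ and $\mu^2m_1\log^4d\le c$. We now give evidence that efficient decoders do need this term.

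Let $m_1\le d$, $m\le d/4$ and $\rho=\lfloor\sqrt m\rfloor$. Draw the following objects independently and uniformly:

- sets $S,T\subseteq[d]$ of sizes $\rho$ and $m$;
- a vector $x$ with exactly $m_1$ nonzero entries, each equal to $\pm m_1^{-1/2}$.

Put $u=1_S/\sqrt\rho$ and $y=1_{S\cup T}$. We define two laws for $(U,y)$. Under $\mathbb Q$, the matrix $U$ is an independent Haar orthogonal matrix. Under $\mathbb P$, it is uniform among the orthogonal matrices with $Ux=u$.

**Theorem 6.3.** *Fix $\varepsilon>0$, assume $m_1m\ge d^{3/2+\varepsilon}$, and let $d\to\infty$.*

*(a) Under both laws, $\mu\le C\sqrt{\log d/d}$ with probability $1-o(1)$. Suppose that, for all pairs with this coherence, a decoder recovers every $m_1$-sparse $v_1$ with error less than $1/2$, for all $v_2$ supported in a random $2m$-subset, with probability $1-o(1)$. Then it distinguishes $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$.*

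*(b) Let $f(U,y)$ be a real polynomial of degree $D\le d^{\varepsilon/7}$ in the entries of $U$, whose coefficients are arbitrary functions of $y$. For large $d$,*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le Cd^{-\varepsilon/28}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*Proof.* (a) Under $\mathbb P$ we have $U=ux^{\mathsf T}+O$, where $O$ is a uniform isometry from $x^\perp$ onto $u^\perp$. Each entry of $O$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d-1}$, times a factor of modulus at most one. Also $\rho m_1\ge m_1\sqrt m/2\ge d/2$, so the entries of $ux^{\mathsf T}$ have modulus at most $\sqrt{2/d}$. Concentration on the sphere and a union bound give the coherence estimate. The same argument applies under $\mathbb Q$.

Under $\mathbb P$, equation (1) holds with $v_1=\sqrt\rho\,x$, $v_2=1_{T\setminus S}$ and $n=0$. Under $\mathbb Q$, it holds with $v_1=0$ and $v_2=y$. In both cases, the support of $v_2$ lies in a uniform $2m$-subset that is independent of $U$. It suffices to test whether the decoder's output has norm greater than $1/2$.

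(b) Let $H_\ell$ be the space of traceless symmetric $\ell$-tensors over $\mathbb R^d$. It has dimension $N_\ell\le d^\ell$. Write $\Pi$ for the orthogonal projection onto it. For a unit vector $v$, put

$$\psi_\ell(v)=\Pi v^{\otimes\ell}/\|\Pi v^{\otimes\ell}\|.$$

The denominator does not depend on $v$ and is at least $2^{-\ell/2}$. To see this, pair $v^{\otimes\ell}$ with the traceless tensor $\mathrm{Re}\,(v+\mathrm iv')^{\otimes\ell}$, where $v'\perp v$ is a unit vector.

We use two standard facts. The $H_\ell$ are inequivalent, absolutely irreducible representations of $O(d)$. The function $N_\ell\langle\psi_\ell(v),\psi_\ell(u)\rangle$ is the reproducing kernel of the spherical harmonics of degree $\ell$.

Fix $x$ and $y$, and let $\varphi(v)$ be the mean of $f(U,y)$ over orthogonal $U$ with $Ux=v$. If $R_\theta$ rotates the plane spanned by orthonormal vectors $e_1,e_2$, then $\varphi(R_\theta v)$ is a trigonometric polynomial of degree at most $D$ in $\theta$. So $\varphi$ is orthogonal to $(\langle v,e_1\rangle+\mathrm i\langle v,e_2\rangle)^\ell$ for every $\ell>D$. As the plane varies, these functions span the harmonics of degree $\ell$. Consequently, with $U$ Haar distributed,

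$$\varphi(u)=\mathbb E_U\Big[f(U,y)\sum_{\ell=0}^DN_\ell\langle U^{\otimes\ell}\psi_\ell(x),\psi_\ell(u)\rangle\Big].$$

Put $\alpha_\ell=\mathbb E\psi_\ell(x)$ and $\beta_\ell=\mathbb E[\psi_\ell(u)\mid y]$. Averaging the last identity gives

$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb Q}[f\Lambda],\qquad\Lambda=\sum_{\ell=1}^DN_\ell\langle U^{\otimes\ell}\alpha_\ell,\beta_\ell\rangle.$$

By Schur orthogonality,

$$\mathbb E_{\mathbb Q}\Lambda=0,\qquad\mathbb E_{\mathbb Q}\Lambda^2=\sum_{\ell=1}^DN_\ell\|\alpha_\ell\|^2\,\mathbb E\|\beta_\ell\|^2. \tag{10}$$

We first bound $\beta_\ell$. Given $y$, the set $S$ is a uniform $\rho$-subset of a set of size at least $m\ge\rho^2$. If $S'$ is a conditionally independent copy, every factorial moment of $|S\cap S'|$ is at most one. Its $\ell$th moment is therefore at most the number of partitions of $[\ell]$, which is at most $\ell^\ell$. Hence

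$$\|\beta_\ell\|^2\le2^\ell\rho^{-\ell}\,\mathbb E\big[|S\cap S'|^\ell\mid y\big]\le(2\ell/\rho)^\ell. \tag{11}$$

Next we bound $\alpha_\ell$. Let $F\in H_\ell$ have unit Euclidean norm, and group the terms of $\langle F,x^{\otimes\ell}\rangle$ by the partition $\pi$ of $[\ell]$ that records which indices are equal. A monomial of pattern $\pi$ has mean zero unless all blocks of $\pi$ are even. In that case its mean depends only on $\pi$ and lies between $0$ and $m_1^{-\ell/2}(m_1/d)^{|\pi|}$.

Let $F[\sigma]$ be the sum of the entries of $F$ whose indices are constant on each block of $\sigma$. By Möbius inversion, the sum of the entries with pattern exactly $\pi$ is a combination of the $F[\sigma]$ over coarsenings $\sigma$ of $\pi$. The absolute values of the coefficients add up to $|\pi|!$.

Each such $\sigma$ has even blocks. If one block has size two, then $F[\sigma]=0$ because $F$ is traceless. Otherwise $|\sigma|\le\ell/4$, and Cauchy–Schwarz gives $|F[\sigma]|\le d^{|\sigma|/2}$. Since $|\sigma|\le|\pi|$ and $\sqrt d\le m_1\le d$,

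$$(m_1/d)^{|\pi|}\,|F[\sigma]|\le(m_1/\sqrt d)^{|\sigma|}\le(m_1/\sqrt d)^{\ell/4}.$$

Finally, $\sum_\pi|\pi|!\le\ell^\ell$. Thus $|\mathbb E\langle F,x^{\otimes\ell}\rangle|\le\ell^\ell(m_1\sqrt d)^{-\ell/4}$, and

$$\|\alpha_\ell\|^2\le2^\ell\ell^{2\ell}(m_1\sqrt d)^{-\ell/2}. \tag{12}$$

Combining (10)–(12) with $\rho\ge\sqrt m/2$, we obtain

$$\mathbb E_{\mathbb Q}\Lambda^2\le\sum_{\ell=1}^D\Bigg(8\ell^3\sqrt{\frac{d^{3/2}}{m_1m}}\Bigg)^{\ell}\le\sum_{\ell\ge1}\big(8d^{-\varepsilon/14}\big)^\ell.$$

Since $\mathbb E_{\mathbb Q}\Lambda=0$, Cauchy–Schwarz proves (b). □

Low-degree bounds can be misleading for problems with exact algebraic structure [24, 25], so Theorem 6.3 is best read as evidence about noise-tolerant decoders such as ours. It does survive noise. Replace $U$ by $RU$, where $R$ is an independent random rotation with $\|R-\mathrm{Id}\|\le1/d$. This preserves $\mathbb Q$, adds to (1) a term of norm at most $d^{-3/4}$, and preserves (b) by Jensen's inequality. The theorem concerns decoders for general pairs. It does not exclude better algorithms for a particular pair, such as spikes and sines.
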